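# Long-Range Influence in Strongly Log-Concave Models of Diversity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a strongly Rayleigh distribution, including one item rather than excluding it changes the marginals of the other items by at most 1 in total. Robinson, Sra and Jegelka proposed the larger class of strongly log-concave distributions as models of diversity, and asked how much negative dependence it retains. For sets of size at most $d$, log-concavity bounds this *total influence* by $2\sqrt d$. We show that the exponent cannot be improved even for the uniform distribution on the bases, or on the independent sets, of a matroid: there are real-representable matroids of rank $d$ with total influence $d^{1/2-o(1)}$. Consequently, the widest sector free of zeros of all rank-$d$ basis generating polynomials has angle $d^{-1/2+o(1)}$. We also show that a determinantal point process raised to any power $\alpha\in(0,1)$ can have polynomially large total influence, with an exponent that tends to $1/2$ as $\alpha\to0$.

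## 1 Introduction

A model of diversity should let a selected item displace similar items and leave the rest of the sample alone. Strongly Rayleigh (SR) distributions [7], which include determinantal point processes (DPPs), behave in exactly this way. A sample that contains a given item can be coupled with a sample that omits it so that they differ in at most one other item [19].

Robinson, Sra and Jegelka [20] argued for working with strongly log-concave (SLC) distributions instead. This class contains matroid distributions, and it allows a DPP to be tuned by an exponent $\alpha\in[0,1]$ and a size budget $d$. They proved a weak form of log-submodularity, conjectured the exact form, and called for a closer study of negative dependence. Gotovos [12] refuted the conjecture. His example says nothing about matroid distributions or exponentiated DPPs, however, since these are log-submodular. One could still hope that these models satisfy the displacement property up to a constant or logarithmic factor.

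We show that they do not. For matroids, the property fails almost as badly as log-concavity permits.

**Contributions.** We measure displacement by the total influence of an item, which is the $\ell_1$ change that conditioning on it causes in the other marginals. It is at most $1$ for SR distributions, and at most $2\sqrt d$ for SLC distributions on sets of size at most $d$.

- We construct a matroid of rank $d$ on $2d$ elements whose uniformly random basis has total influence at least $\sqrt d\,\exp(-O(\sqrt{\log d}))$ (Theorem 7). The same bound holds for uniformly random independent sets of some rank-$d$ matroid (Corollary 10).
- We deduce that the optimal zero-free sector for rank-$d$ matroids has angle $d^{-1/2+o(1)}$. For homogeneous SR distributions it is a half-plane (Corollary 11).
- For every $\alpha\in(0,1)$ we construct exponentiated DPPs with total influence $d^{\Omega(1-\alpha)}$. As $\alpha\to0$, the exponent we obtain tends to the optimal value $1/2$ (Theorem 12).
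- We show that raising the budget of an exponentiated DPP by one can move its marginals by the same polynomial amount (Corollary 13).

### 1.1 Related work

**Negative dependence.** Seymour and Welsh [21] found a matroid with a positively correlated pair. Huh, Schröter and Wang [14] bounded the correlation ratio of any pair by 2, and obtained further positively correlated pairs from spikes. Kahn and Neiman [15] gave counterexamples to several conjectured implications between negative dependence properties. Mariet, Sra and Jegelka [17] observed that powers of SR distributions need not be SR. These results concern a single pair or the failure of an exact property. We know of no published unbounded lower bound on total influence for matroids or for exponentiated DPPs with $\alpha<1$.

**Influence bounds.** The influence matrix underlies the spectral independence method [2]. Log-concavity controls its largest eigenvalue, which suffices for rapid mixing [3]. Other applications use its absolute row sums, a condition known as $\ell_\infty$-independence. An example is the matrix Chernoff bound of Kaufman, Kyng and Soldà [16]. Theorem 7 shows that matroids realize essentially the largest possible gap between the two conditions.

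**Zeros.** Some matroid polynomials lack the half-plane property [8, 10]. Alimohammadi, Anari, Shiragur and Vuong [1] relaxed the half-plane to a sector, and showed that a zero-free sector bounds total influence. We use their implication to locate zeros.

**Sources of the construction.** Recursive majority of large arity is a known source of nearly extremal monotone functions [18]. Exact recursions on hierarchical lattices are classical in statistical physics [6], and our second-moment computation is the usual one for broadcasting on trees [11]. We also use two standard matroid operations, the 2-sum and the Higgs lift [13]. The new step is to realize recursive majority as a self-dual random-cluster model, and then to realize that model inside an unweighted matroid of almost the same size.

## 2 Background and setup

**Notation.** Ground sets are finite and logarithms are natural. The letter $C$ denotes an absolute constant that may change between statements. We write $S+j$ for $S\cup\{j\}$. For vectors $V=(v_j)_{j\in E}$, the matrix with columns $v_j$, $j\in S$, is $V_S$. For a square matrix $L$, the principal submatrix on $S$ is $L_S$.

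**SLC distributions.** The generating polynomial of a distribution $\nu$ on $2^E$ is $f_\nu(z)=\sum_S\nu(S)\prod_{j\in S}z_j$.

**Definition 1.** The distribution $\nu$ is *SLC* if $f_\nu$ and each of its nonzero iterated partial derivatives are log-concave on the positive orthant. It is *homogeneous* if all sets in its support have the same size.

The following distributions are known to be SLC.

- The uniform distributions on the bases and on the independent sets of a matroid [4, 5, 9].
- For vectors $V$ spanning $\mathbb R^d$ and $0\le\alpha\le1$, the *volume distribution*
$$\mu_{V,\alpha}(B)\propto|\det V_B|^{2\alpha},\qquad |B|=d,$$
with the convention $0^0=0$ [3, Corollary 1.8]. We call $d$ its rank.

A volume distribution is a DPP when $\alpha=1$, and is uniform on the bases of a real-representable matroid when $\alpha=0$. For $\alpha>0$ it is a limit of the budgeted models
$$\nu_{L,\alpha,d}(S)\propto\det(L_S)^\alpha\,\mathbf 1\{|S|\le d\}$$
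considered in [20]: take $L=TV^\top V$ and let $T\to\infty$.

**Total influence.** This is the quantity we study throughout.

**Definition 2.** Let $S\sim\nu$, and let $e$ be an item with $0<\mathbb P(e\in S)<1$. For $j\ne e$ put
$$\Psi_\nu(e,j)=\mathbb P(j\in S\mid e\in S)-\mathbb P(j\in S\mid e\notin S).$$
The *total influence* of $e$ is $\mathrm{Inf}_\nu(e)=\sum_{j\ne e}|\Psi_\nu(e,j)|$.

Under any coupling of the two conditional laws, the expected number of disagreements outside $e$ is at least $\mathrm{Inf}_\nu(e)$. The stochastic covering property [19, Proposition 2.2] therefore gives $\mathrm{Inf}_\nu(e)\le1$ when $\nu$ is SR.

If $\nu$ is homogeneous, then $\sum_{j\ne e}\Psi_\nu(e,j)=-1$, and so
$$\mathrm{Inf}_\nu(e)=1+2\sum_{j\ne e}\max\{\Psi_\nu(e,j),0\}.\tag{1}$$
In this case a large total influence means that $e$ attracts many items as well as repelling many.

**The influence exponent.** Let $I_\alpha(d)$ be the supremum of the total influence over volume distributions of rank $d$ and exponent $\alpha$. It is nondecreasing in $d$, since one can add a vector in a new dimension. Put
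$$\delta(\alpha)=\liminf_{d\to\infty}\frac{\log I_\alpha(d)}{\log d}.$$
DPPs are SR, so $I_1(d)=1$ and $\delta(1)=0$.

## 3 Theoretical tools for total influence

We first record what log-concavity guarantees. The argument is standard.

**Proposition 3.** *Let $\nu$ be SLC and supported on sets of size at most $d$.*

*(a) Every total influence is at most $2\sqrt d$.*

*(b) $f_\nu(z)\neq0$ whenever all $z_j$ are nonzero and $|\arg z_j|<\sqrt{2/d}$.*

*Proof.* The Hessian of $\log f_\nu$ at the all-ones vector is the covariance matrix of the item indicators minus the diagonal matrix of marginals. Hence $\ell=\sum_{j\in S}c_j$ satisfies
$$\operatorname{Var}\ell\le\sum_jc_j^2\,\mathbb P(j\in S)\le d\max_jc_j^2.\tag{2}$$
The same holds after rescaling the variables by positive numbers, since this preserves log-concavity.

For (a), rescale $z_e$ so that $\mathbb P(e\in S)=1/2$. This changes neither conditional law. Take $c_e=0$ and $c_j=\operatorname{sign}\Psi_\nu(e,j)$. Then $\mathrm{Inf}_\nu(e)=4\operatorname{Cov}(\mathbf 1\{e\in S\},\ell)\le2\sqrt d$.

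For (b), rescale by the moduli $|z_j|$ and take $c_j=\arg z_j$. Then $f_\nu(z)$ is a positive multiple of $\mathbb E\exp(\mathrm i\ell)$. This is nonzero, because (2) gives $\mathbb E\cos(\ell-\mathbb E\ell)\ge1-\frac12\operatorname{Var}\ell>0$. ∎

A wider zero-free sector forces a smaller influence. This principle comes from [1], and Appendix A.1 proves the form we need.

**Proposition 4.** *Let $0<\vartheta\le\pi$. If $f_\nu(z)\ne0$ whenever all $z_j$ are nonzero and $|\arg z_j|<\vartheta$, then every total influence of $\nu$ is at most $\pi/\vartheta$.*

The next result turns one finite example into a polynomial lower bound. The exponent depends only on a chosen set $A$ of items, so the example may contain any number of auxiliary items.

**Theorem 5.** *Let $0<\alpha\le1$, and let $\mu$ be a volume distribution with exponent $\alpha$. Suppose that an item $e$ and a set $A$ of $b\ge2$ other items satisfy $\sum_{j\in A}|\Psi_\mu(e,j)|\ge\lambda>1$. Then $\delta(\alpha)\ge\log\lambda/\log b$.*

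Auxiliary items also let us make an exponentiated DPP homogeneous while keeping it determinantal in form.

**Lemma 6.** *Let $0<\alpha\le 1$, and let $L$ be a positive semidefinite matrix indexed by $E$. The distribution on $2^E$ proportional to $\det(L_S)^\alpha$ is a limit of laws of $B\cap E$, where $B$ is drawn from a volume distribution with exponent $\alpha$ on a superset of $E$.*

Theorem 5 and Lemma 6 are proved in Appendices A.2 and A.3.

## 4 Matroids with nearly maximal influence

This section presents our main result.

**Theorem 7.** *For every sufficiently large $d$ there is a real-representable matroid of rank $d$ on $2d$ elements with the following property. Some element $e$ lies in exactly half of the bases, and the uniform distribution $\mu$ on bases satisfies*
$$\mathrm{Inf}_\mu(e)\ \ge\ \sqrt d\,\exp\big(-C\sqrt{\log d}\big).$$

The construction has three steps. We first build vectors for which the event that $e$ is spanned is a recursive majority function. We then put a mild penalty on linear dependence, which couples $e$ to this event while keeping the event sensitive to the other items. Finally, we produce the penalty from one hard constraint.

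Fix an integer $h\ge1$ and set
$$s=3^h,\qquad m=s^2,\qquad r=\frac{m+1}2,\qquad n=m^h,\qquad\theta=1-\frac1s,\qquad R=2s\,5^h.\tag{3}$$
Thus $n=3^{2h^2}$, whereas $R=2\cdot15^h$.

**The vectors.** Take the complete $m$-ary tree of height $h$, with root $o$. Introduce a basis vector $b_0$, and basis vectors $b_{x,1},\dots,b_{x,r-1}$ for each internal node $x$. The dimension is
$$D=1+(r-1)\frac{n-1}{m-1}=\frac{n+1}2.$$
Set $w_o=b_0$, and give the children $x_1,\dots,x_m$ of $x$ the vectors
$$w_{x_c}=w_x+\sum_{t=1}^{r-1}c^t\,b_{x,t}.$$
The ground set $E$ consists of the $n$ leaves, with their vectors, and one more item $e$ with vector $w_o$. For $S\subseteq E$, the nullity and corank are
$$u(S)=|S|-\operatorname{rk}S,\qquad u^*(S)=D-\operatorname{rk}S.$$

Encode $S$ by signs. A leaf $j$ has $\sigma_j=1$ if $j\in S$, and $\sigma_j=-1$ otherwise. The sign $\tau$ records in the same way whether $e\in S$. For an internal node $x$, let $Y_x$ be the sum of the signs of its children, and put $\sigma_x=\operatorname{sign}Y_x$. Since $m$ is odd, there are no ties.

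**Lemma 8.** *For every $S\subseteq E$, with sums over internal nodes,*
$$u(S)=\sum_{x:\ \sigma_x=1}\frac{|Y_x|-1}2+\mathbf 1\{\sigma_o=\tau=1\},\qquad u^*(S)=\sum_{x:\ \sigma_x=-1}\frac{|Y_x|-1}2+\mathbf 1\{\sigma_o=\tau=-1\}.$$
*In particular, $E$ has rank $D$, and complementing $S$ exchanges $u$ and $u^*$.*

**The soft model.** Define a distribution on $2^E$ by
$$\rho(S)\propto\theta^{\,u(S)+u^*(S)}.$$
Let $M$ be the sum of the signs of the leaves. Under any law for which $\tau$ is uniform,
$$\sum_{j\text{ a leaf}}\Psi(e,j)=\tfrac12\big(\mathbb E[M\mid\tau=1]-\mathbb E[M\mid\tau=-1]\big)=\mathbb E[\tau M].\tag{4}$$
By Lemma 8, $\rho$ is a broadcast process on the tree. Each level multiplies the number of nodes by $m$ and the influence of $e$ by at least $\sqrt m/5$.

**Proposition 9.** *Under $\rho$, the sign $\tau$ is uniform, and*
$$-\mathbb E[\tau M]\ge\frac{\sqrt n}R,\qquad\mathbb EM^2\le n,\qquad\mathbb Eu=\mathbb Eu^*,\qquad\operatorname{Var}u+\operatorname{Var}u^*\le n.$$

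**The hard constraint.** Add $N$ loops and $N$ coloops to $E$. Declare a set of size $D+N$ to be a basis if its nullity is at most a threshold $g$. This defines a matroid, a Higgs lift. An extra unit of nullity in $E$ leaves room for one loop fewer, and an extra unit of corank requires one coloop more. For suitable $g$, each multiplies the number of completions by almost exactly $\theta$. It suffices to take $N=O(nR^2)=n^{1+o(1)}$.

Appendix B proves Lemma 8, Proposition 9 and Theorem 7. We now give two consequences.

**Corollary 10.** *For every sufficiently large $d$, the uniform distribution on the independent sets of some rank-$d$ matroid has total influence at least $\sqrt d\,\exp(-C\sqrt{\log d})$.*

*Proof.* Replace each element of the matroid in Theorem 7 by $T$ parallel copies. A uniform independent set projects to an independent set $S$ of the original matroid with probability proportional to $T^{|S|}$. This law tends to $\mu$ as $T\to\infty$.

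Fix a copy $e'$ of $e$. Conditioning on its presence conditions the projection on containing $e$. Its absence has probability at least $1-1/T$. So for $j\neq e$, the sum of the influences of $e'$ on the copies of $j$ tends to
$$\mathbb P_\mu(j\in S\mid e\in S)-\mathbb P_\mu(j\in S)=\tfrac12\Psi_\mu(e,j).$$
Take $T$ large and adjust $C$. ∎

**Corollary 11.** *Let $\vartheta(d)$ be the largest $\vartheta\le\pi$ such that no basis generating polynomial of a rank-$d$ matroid has a zero with all $z_j\neq0$ and $|\arg z_j|<\vartheta$. For large $d$,*
$$\sqrt{2/d}\ \le\ \vartheta(d)\ \le\ d^{-1/2}\exp\big(C\sqrt{\log d}\big).$$

*Proof.* The lower bound is Proposition 3(b). The upper bound follows from Proposition 4 and Theorem 7. ∎

## 5 Influence in exponentiated determinantal point processes

We now turn to the two parameters advocated in [20], the exponent and the budget. Every exponent below 1 allows polynomial influence. This includes the value $\alpha=1/2$ used in their experiments.

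**Theorem 12.** *For every $\alpha\in(0,1)$,*
$$\frac{1-\alpha}{54}\le\delta(\alpha)\le\frac12.$$
*Moreover, $\delta(0)=1/2$, and for all sufficiently small $\alpha>0$,*
$$\delta(\alpha)\ge\frac12-\frac C{\sqrt{\log(1/\alpha)}}.$$

The upper bound is Proposition 3(a), and the value at $0$ then follows from Theorem 7. Appendix C obtains the two lower bounds from Theorem 5. The first starts from ten vectors in $\mathbb R^5$, and the second from a kernel whose exponentiated DPP approximates $\rho$.

Conditioning on an item can be converted into a change of budget.

**Corollary 13.** *Fix $\alpha\in(0,1)$ and $\gamma<\delta(\alpha)$. For every sufficiently large $d$ there is a positive semidefinite $L$ such that*
$$\sum_j\Big|\mathbb P_{\nu_{L,\alpha,d}}(j\in S)-\mathbb P_{\nu_{L,\alpha,d-1}}(j\in S)\Big|\ \ge\ d^{\gamma}.$$

*Proof.* Choose $V$ spanning $\mathbb R^d$ and an item $e$ with total influence greater than $d^\gamma$ under $\mu_{V,\alpha}$. After a linear change of coordinates, $v_e=(1,0,\dots,0)$. Delete $e$, multiply the first coordinate of every other vector by $\varepsilon>0$, and let $L$ be $T$ times the resulting Gram matrix.

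As $T\to\infty$, the two budgeted models concentrate on sets of sizes $d$ and $d-1$, respectively. For $|S|=d$, the minor $\det L_S$ is proportional to $(\det V_S)^2$. For $|S|=d-1$, we have $T^{1-d}\det L_S\to(\det V_{S+e})^2$ as $\varepsilon\to0$. So if we choose $\varepsilon$ small and then $T$ large, the two models are arbitrarily close to the laws of $B\setminus\{e\}$ under $\mu_{V,\alpha}$ given $e\notin B$ and given $e\in B$. ∎

Thus any procedure that updates an exact sample when the budget grows by one must, on these instances, change at least $d^\gamma$ items in expectation.

## 6 Discussion

Strong log-concavity bounds total influence by $O(\sqrt d)$. We have shown that neither matroid structure nor log-submodularity improves the exponent. Nor can a smaller exponent hold for all powers of DPPs. In this respect, the SLC property used in [20] is nearly all that survives of the SR property.

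Two gaps remain. For matroids, the upper and lower bounds differ by a factor $\exp(O(\sqrt{\log d}))$. For a fixed $\alpha\in(0,1)$, we have shown that $\delta(\alpha)$ is positive but have not determined it. Our examples weaken as $\alpha$ approaches 1, which suggests the following.

**Conjecture 14.** *$\delta(\alpha)\to0$ as $\alpha\uparrow1$.*

Finally, our lower bounds concern one distinguished item. It would be interesting to know whether most elements of a matroid can have polynomially large total influence at once.

## A Proofs for the tools of Section 3

### A.1 A zero-free sector bounds influence

*Proof of Proposition 4.* Write $f_\nu=f_0+z_ef_1$, and choose signs $c_j\in\{\pm1\}$ with $c_j\Psi_\nu(e,j)\ge0$. Let $F_0(\zeta)$ and $F_1(\zeta)$ be the values of $f_0$ and $f_1$ at $z_j=\exp(c_j\zeta)$. Both are positive at $\zeta=0$.

For every $t>0$, the function $F_0+tF_1$ has no zero in the strip $|\operatorname{Im}\zeta|<\vartheta$. Hurwitz's theorem, applied as $t\to0$ and as $t\to\infty$, shows that neither $F_0$ nor $F_1$ has a zero there. Hence $F_1/F_0$ avoids $(-\infty,0]$.

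The principal logarithm of $F_1/F_0$ therefore maps this strip into the strip of half-width $\pi$, and it is real at $0$. By the Schwarz–Pick lemma, its derivative at $0$ has modulus at most $\pi/\vartheta$. That derivative is $\sum_jc_j\Psi_\nu(e,j)=\mathrm{Inf}_\nu(e)$. ∎

### A.2 Amplification by grafting

We use a weighted 2-sum.

**Lemma 15.** *Let $\mu$ and $\mu'$ be volume distributions with the same exponent $\alpha>0$, of ranks $k$ and $k'$, on disjoint ground sets. Let $j$ be an item of $\mu$, and let $e'$ be an item of $\mu'$ whose marginal lies in $(0,1)$. Draw $B\sim\mu$. Then draw $B'\sim\mu'$, conditioned on $e'\notin B'$ if $j\in B$, and on $e'\in B'$ if $j\notin B$. The law of $(B\cup B')\setminus\{j,e'\}$ is a volume distribution with exponent $\alpha$ and rank $k+k'-1$.*

*Proof.* Let $V$ and $V'$ be the two families of vectors, with coordinates chosen so that $v'_{e'}=(1,0,\dots,0)$. Write $v'_i=(t_i,y_i)\in\mathbb R\times\mathbb R^{k'-1}$. For a constant $c>0$, consider the following vectors in $\mathbb R^k\times\mathbb R^{k'-1}$:
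$$(v_i,0)\quad(i\ne j),\qquad\qquad(c\,t_iv_j,\ y_i)\quad(i\ne e').$$
The two groups span spaces of dimension at most $k$ and $k'$. So a basis consists of a set $P$ from the first group and a set $P'$ from the second, with $(|P|,|P'|)$ equal to $(k,k'-1)$ or $(k-1,k')$. In these two cases its absolute determinant is, respectively,
$$|\det V_P|\,|\det V'_{P'+e'}|\qquad\text{and}\qquad c\,|\det V_{P+j}|\,|\det V'_{P'}|.$$

Let $Z_1$ and $Z_0$ be the sums of $|\det V'_{B'}|^{2\alpha}$ over the sets $B'$ that contain and that omit $e'$. Both are positive. Choosing $c$ with $c^{2\alpha}Z_0=Z_1$ gives the stated law. ∎

We call this operation *grafting* $(\mu',e')$ at $j$. It preserves the joint law of the old items other than $j$. Given $B$, a new item $i$ is present with probability
$$\mathbb P_{\mu'}(i\in B'\mid e'\in B')-\mathbf 1\{j\in B\}\,\Psi_{\mu'}(e',i).$$
So the influence of an old item $e\ne j$ on $i$ is
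$$-\Psi_\mu(e,j)\,\Psi_{\mu'}(e',i).\tag{5}$$

*Proof of Theorem 5.* Let $k$ be the rank of $\mu$, and put $\mu_1=\mu$ and $A_1=A$. Obtain $\mu_{t+1}$ from $\mu_t$ by grafting a fresh copy of $(\mu,e)$ at each item of $A_t$ in turn. Let $A_{t+1}$ be the union of the new copies of $A$.

Then $|A_t|=b^t$, and (5) gives $\sum_{j\in A_t}|\Psi_{\mu_t}(e,j)|\ge\lambda^t$. The rank of $\mu_t$ is
$$1+(k-1)(1+b+\dots+b^{t-1})\le kb^t.$$
Thus $I_\alpha(d)\ge\lambda^t$ whenever $d\ge kb^t$, which proves the theorem. ∎

### A.3 Homogenization by auxiliary vectors

*Proof of Lemma 6.* For $q\ge|E|$, write $L$ as the Gram matrix of vectors $V$ in $\mathbb R^q$. Put $T=q^{1-\alpha}$. Add $N\ge q$ independent standard Gaussian vectors, each multiplied by $(T/N)^{1/(2\alpha)}$, and form the volume distribution.

Fix $S\subseteq E$ and put $k=q-|S|$. By the strong law for U-statistics, the total weight of the sets $B$ with $B\cap E=S$ converges almost surely, as $N\to\infty$, to
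$$\frac{T^k}{k!}\,\mathbb E\,|\det(V_S,g_1,\dots,g_k)|^{2\alpha},$$
where $g_1,\dots,g_k$ are independent standard Gaussian vectors. By Gram–Schmidt, this equals
$$\det(L_S)^\alpha\,c_k,\qquad c_k=\frac{T^k}{k!}\prod_{l=1}^k\mathbb E\chi_l^{2\alpha},$$
where $\chi_l$ is the length of a standard Gaussian vector in $\mathbb R^l$.

We have $c_k/c_{k-1}=T\,\mathbb E\chi_k^{2\alpha}/k$ and $\mathbb E\chi_k^{2\alpha}\sim k^\alpha$. So this ratio tends to 1 as $q\to\infty$, uniformly over $q-|E|<k\le q$. Hence $c_{q-|S|}/c_q\to1$ for every $S\subseteq E$. Taking $q$ large, and then a suitable realization with $N$ large, proves the lemma. ∎

## B Proofs for the matroid construction

Throughout this appendix the parameters are those of (3).

### B.1 The rank function

*Proof of Lemma 8.* For a node $x$, let $U_x$ be the span of the vectors of the selected leaves in its subtree. We prove two claims by induction on the height of $x$:

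1. $w_x\in U_x$ if and only if $\sigma_x=1$.
2. The selected leaves in the subtree have nullity $\sum(Y_y-1)/2$, where the sum is over internal nodes $y$ of the subtree with $\sigma_y=1$.

Both claims hold at a leaf. Let $x$ be internal, and suppose that $k$ of its children have sign $1$, so that $Y_x=2k-m$. In the basis $w_x,b_{x,1},\dots,b_{x,r-1}$, the vectors $w_x,w_{x_1},\dots,w_{x_m}$ have coordinates $(1,c,\dots,c^{r-1})$ for $c=0,\dots,m$. Thus any $r$ of them form a basis of the same $r$-dimensional space.

Suppose that $\xi_c\in U_{x_c}$ and $\sum_c\xi_c\in\mathbb Rw_x$. Each $\xi_c$ is a multiple of $w_{x_c}$ plus a combination of the vectors $b_{y,t}$ with $y$ in the subtree of $x_c$. These latter coordinates appear neither in $w_x$ nor in any other $\xi_{c'}$. So $\xi_c$ is a multiple of $w_{x_c}$, and by induction it is zero unless $\sigma_{x_c}=1$.

It follows that $w_x\in U_x$ exactly when $k\ge r$, which is claim 1. It also follows that the kernel of the sum map $\bigoplus_cU_{x_c}\to U_x$ has dimension $\max\{k-r,0\}$. Since $k-r=(Y_x-1)/2$, this gives claim 2.

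Including $e$ adds one to the nullity exactly when $w_o\in U_o$. This proves the formula for $u$. For $u^*$, telescoping gives $\sum_x(Y_x-\sigma_x)=M-\sigma_o$. Therefore
$$u-u^*=|S|-D=\frac{M+\tau}2=\sum_x\sigma_x\frac{|Y_x|-1}2+\frac{\sigma_o+\tau}2.\tag{6}$$
Subtracting (6) from the formula for $u$ gives the formula for $u^*$. The last assertions follow because $u^*(E)=0$ and complementation reverses every sign. ∎

### B.2 The soft model

*Proof of Proposition 9.* By Lemma 8,
$$\rho(S)\propto\theta^{\mathbf 1\{\sigma_o=\tau\}}\prod_{x\text{ internal}}\theta^{(|Y_x|-1)/2}.$$
Regard the signs of all nodes as variables, subject to $\sigma_x=\operatorname{sign}Y_x$. The sum of $\theta^{(|Y_x|-1)/2}$ over the admissible signs of the children of $x$ is the same for $\sigma_x=1$ and $\sigma_x=-1$. So $\rho$ can be sampled from the top down:

1. Draw $\tau$ uniformly.
2. Set $\sigma_o=\tau$ with probability $\theta/(1+\theta)$, and $\sigma_o=-\tau$ otherwise.
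3. At each internal node $x$, draw an independent copy $X_x$ of the variable $X$ defined below. Choose the signs of the children uniformly subject to $Y_x=\sigma_xX_x$.

Here
$$\mathbb P(X=y)\propto\binom m{(m+y)/2}\theta^{(y-1)/2},\qquad y=1,3,\dots,m.$$

*Moments of $X$.* Let $X_0$ be the absolute value of a sum of $m$ independent uniform signs. Then $\mathbb EX_0^2=m$, and Khinchin's inequality [22] gives $\mathbb EX_0\ge\sqrt{m/2}$. The law of $X$ is that of $X_0$ reweighted by a decreasing function, so $\mathbb EX^2\le m$. By Bernoulli's inequality,
$$1-\frac{X_0}{2s}\le\theta^{(X_0-1)/2}\le1.$$
Consequently
$$\kappa:=\mathbb EX\ \ge\ \mathbb E\Big[X_0\Big(1-\frac{X_0}{2s}\Big)\Big]\ \ge\ \frac s{\sqrt2}-\frac s2\ \ge\ \frac s5.$$

*Moments of $M$.* Let $M_t$ be the sum of the signs at depth $t$, so that $M_0=\sigma_o$ and $M_h=M$. Then $M_{t+1}=\sum_x\sigma_xX_x$, summed over the $m^t$ nodes at depth $t$. These $X_x$ are independent of $\tau$ and of the signs at depth $t$. Hence
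$$\mathbb E[\tau M_{t+1}]=\kappa\,\mathbb E[\tau M_t],\qquad\mathbb EM_{t+1}^2=\kappa^2\,\mathbb EM_t^2+m^t\operatorname{Var}X.$$
Since $\mathbb E[\tau\sigma_o]=(\theta-1)/(\theta+1)=-1/(2s-1)$, the first recursion gives
$$-\mathbb E[\tau M]=\frac{\kappa^h}{2s-1}\ge\frac{s^h}{2s\,5^h}=\frac{\sqrt n}R.$$
Since $\kappa^2+\operatorname{Var}X\le m$, the second gives $\mathbb EM_t^2\le m^t$ by induction.

*Moments of $u$ and $u^*$.* Complementation preserves $\rho$ and exchanges $u$ and $u^*$, so their means agree. The variable
$$u+u^*=\mathbf 1\{\sigma_o=\tau\}+\sum_x\frac{X_x-1}2$$
is a sum of independent terms. Its variance is therefore at most $\frac14+\frac{n-1}{m-1}\cdot\frac m4\le n$. By (6), $\operatorname{Var}(u-u^*)\le(\sqrt n+1)^2/4\le n$. The average of these two variances is $\operatorname{Var}u+\operatorname{Var}u^*$. ∎

### B.3 From the soft model to uniform bases

Let $N$ be the least multiple of $2s-1$ with $N\ge144nR^2$. Put $g_0=N(s-1)/(2s-1)$. Then $g_0/(N-g_0)=\theta$, and both $g_0$ and $N-g_0$ are at least $N/3$. For $t\in\mathbb Z$ define
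$$\psi(t)=\theta^{-t}\binom N{g_0-t}\Big/\binom N{g_0},$$
where binomial coefficients outside their usual range are zero.

**Lemma 16.** *For every integer $t$, we have $\max\{0,\,1-3t^2/N\}\le\psi(t)\le1$.*

*Proof.* We have $\psi(0)=1$. For $1\le t\le g_0$,
$$\frac{\psi(t)}{\psi(t-1)}=\frac{1-(t-1)/g_0}{1+t/(N-g_0)}.$$
This ratio lies in $[0,1]$ and is at least $1-3(2t-1)/N$. Multiplying the ratios gives the claim, because $\sum_{i\le t}(2i-1)=t^2$. For $t>g_0$ we have $\psi(t)=0$ and $3t^2\ge N$. For negative arguments the same computation applies with $g_0$ and $N-g_0$ exchanged. ∎

*Proof of Theorem 7.* Let $u_0$ be an integer nearest to $\mathbb E_\rho u$. Put $g=g_0+u_0$ and $d_h=D+N$.

*The matroid.* Add to $E$ a set of $N$ zero vectors, the loops, and $N$ new coordinate vectors, the coloops. The resulting family has $2d_h$ members and rank $d_h$. Append $g$ generic coordinates to every vector. This changes the rank of a set $B$ to $\min\{|B|,\operatorname{rk}B+g\}$. Then project generically to $\mathbb R^{d_h}$. We obtain a real-representable matroid whose bases are the sets of size $d_h$ that had nullity at most $g$ before the coordinates were appended. Let $\mu$ be uniform on these bases.

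*The law of $B\cap E$.* Suppose that $B\cap E=S$, and that $B$ contains $a$ of the loops and omits $b$ of the coloops. Its nullity is $u(S)+a$. By (6), the condition $|B|=d_h$ is equivalent to $u(S)+a=u^*(S)+b$. Writing this common value as $g-i$, we find that the number of bases with $B\cap E=S$ is
$$\sum_{i\ge0}\binom N{g-u-i}\binom N{g-u^*-i}=\binom N{g_0}^2\theta^{\,u+u^*-2u_0}\sum_{i\ge0}\theta^{2i}\,\psi(u-u_0+i)\,\psi(u^*-u_0+i).$$
Let $G$ be geometric, with $\mathbb P(G=i)=(1-\theta^2)\theta^{2i}$ for $i\ge0$. Then the law of $B\cap E$ is proportional to $\rho(S)\phi(S)$, where
$$\phi(S)=\mathbb E_G\big[\psi(u(S)-u_0+G)\,\psi(u^*(S)-u_0+G)\big]\in[0,1].$$
Both $\rho$ and $\phi$ are invariant under complementation. So $e$ lies in exactly half of the bases.

*Comparison with $\rho$.* We have $\mathbb EG^2\le2/(1-\theta)^2=2m\le2n$. By Proposition 9,
$$\mathbb E_\rho\big[(u-u_0)^2+(u^*-u_0)^2\big]\le n+\tfrac12\le2n.$$
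Lemma 16 now gives
$$\mathbb E_\rho[1-\phi]\le\frac6N\Big(\mathbb E_\rho\big[(u-u_0)^2+(u^*-u_0)^2\big]+2\,\mathbb EG^2\Big)\le\frac{36n}N\le\frac1{4R^2}.$$
By Cauchy–Schwarz and the inequality $(1-\phi)^2\le1-\phi$,
$$-\mathbb E_\rho[\tau M\phi]\ \ge\ \frac{\sqrt n}R-\sqrt{\mathbb E_\rho M^2\cdot\mathbb E_\rho[1-\phi]}\ \ge\ \frac{\sqrt n}{2R}.$$
Dividing by $\mathbb E_\rho\phi\le1$ and using (4), we obtain
$$\mathrm{Inf}_\mu(e)\ \ge\ -\mathbb E_\mu[\tau M]\ \ge\ \frac{\sqrt n}{2R}.$$

*Choice of $h$.* Write $n_h=3^{2h^2}$ and $R_h=2\cdot15^h$, so that $d_h\le146\,n_hR_h^2$. Given a large $d$, take the largest $h$ with $146\,n_hR_h^2\le d$. Then $h\le\sqrt{\log d}$, and
$$d<146\,n_{h+1}R_{h+1}^2=n_h\exp(O(h)).$$
Hence $\sqrt{n_h}/(2R_h)\ge\sqrt d\,\exp(-C\sqrt{\log d})$. Finally, add $d-d_h$ loops and $d-d_h$ coloops to the matroid. This gives rank $d$ and $2d$ elements without changing the influence of $e$. ∎

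## C Proofs for exponentiated determinantal point processes

This appendix proves the two lower bounds of Theorem 12.

### C.1 Every exponent below one

The starting example is a real spike, a family used for matroid correlations in [14]. Let $b_0,\dots,b_4$ be the standard basis of $\mathbb R^5$. Take the ten vectors
$$v_e=b_0,\qquad v_f=b_1+b_2+b_3+b_4,\qquad b_i\pm b_0\quad(1\le i\le4).$$
Call each pair $\{b_i+b_0,\ b_i-b_0\}$ a leg, and put $y=4^\alpha$. The bases are as follows.

| $B\cap\{e,f\}$ | Other vectors | Number of bases | Absolute determinant |
|---|---|---|---|
| $\emptyset$ | one whole leg, one vector from each other leg | 32 | 2 |
| $\{e\}$ | one vector from each leg | 16 | 1 |
| $\{e,f\}$ | one vector from each of three legs | 32 | 1 |
| $\{f\}$ | one whole leg, one vector from each of two others | 48 | 2 |
| $\{f\}$ | one vector from each leg, signs summing to $\pm2$ | 8 | 2 |
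| $\{f\}$ | one vector from each leg, signs summing to $\pm4$ | 2 | 4 |

Absolute determinants $1$, $2$ and $4$ give weights $1$, $y$ and $y^2$. Therefore
$$\Psi(e,f)=\frac{32}{48}-\frac{56y+2y^2}{88y+2y^2}=\frac{4-y}{3(44+y)}\ge\frac{1-\alpha}{48},$$
where we used $y\le1+3\alpha\le4$. By (1), the total influence of $e$ on the nine other items is at least $1+(1-\alpha)/24$. Theorem 5 and concavity of the logarithm give
$$\delta(\alpha)\ge\frac{\log(1+(1-\alpha)/24)}{\log9}\ge(1-\alpha)\frac{\log(25/24)}{\log9}\ge\frac{1-\alpha}{54}.\qquad∎$$

### C.2 Small exponents

Let $h$ be the largest integer for which $n=3^{2h^2}$ satisfies $\alpha n^4\le1$. Then $h=\Theta(\sqrt{\log(1/\alpha)})$ as $\alpha\to0$. Let $W$ be the matrix whose columns are the vectors of $E$ from Section 4, and put
$$L=\theta^{-1/\alpha}\big(W^\top W+\theta^{2/\alpha}I\big).$$
Expanding in principal minors gives
$$\det L_S=\theta^{-|S|/\alpha}\sum_{P\subseteq S}\theta^{2|S\setminus P|/\alpha}\det(W_P^\top W_P).$$
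Every nonzero term has $|S\setminus P|\ge u(S)$, and at least one has equality.

The columns of $W$ are integer vectors of squared length at most $Dm^{m-1}\le n^n$. By Hadamard's inequality, each nonzero Gram determinant is therefore an integer between $1$ and $n^{n(n+1)}$. There are at most $2^{n+1}$ terms, and $(2n^n)^{n+1}\le\exp(n^3)$ for $n\ge9$. Hence
$$\theta^{\,2u(S)-|S|}\ \le\ \det(L_S)^\alpha\ \le\ \exp(\alpha n^3)\,\theta^{\,2u(S)-|S|}.$$

By (6), $2u-|S|=u+u^*-D$, so the left side is proportional to $\rho(S)$. Let $\nu(S)\propto\det(L_S)^\alpha$. Conditionally on either value of $\tau$, the laws $\nu$ and $\rho$ are within total variation distance $\alpha n^3$. The conditional expectations of the number of selected leaves thus differ by at most $\alpha n^4\le1$. By (4) and Proposition 9,
$$\sum_{j\text{ a leaf}}|\Psi_\nu(e,j)|\ge\frac{\sqrt n}R-2.$$

By Lemma 6, there is a volume distribution with exponent $\alpha$ in which the absolute influences of $e$ on these $n$ leaves sum to at least $\sqrt n/R-3$. For small $\alpha$ this exceeds 1, so Theorem 5 applies with $b=n$. Since $\log R=O(h)$ and $\log n=2h^2\log3$, we conclude that
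$$\delta(\alpha)\ \ge\ \frac{\log(\sqrt n/R-3)}{\log n}\ =\ \frac12-O\Big(\frac1h\Big)\ \ge\ \frac12-\frac C{\sqrt{\log(1/\alpha)}}.\qquad∎$$
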